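\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\G}[2]{\Gamma_{#1}^{\mathrm{#2}}}

\title{A Short Proof that Global and Finite Global Satisfiability\\ Differ in Elementary Modal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider modal logic over classes of frames defined by a universal first-order formula. Michaliszyn, Otop and Witkowski proved that over such a class global satisfiability can be undecidable while finite global satisfiability is decidable, and that the opposite can happen too. We give a short proof of both results from a single encoding of the domino problem, which uses no worlds other than the points of the grid. In our first logic, every formula with a finite model has a model with one world. In the second, global satisfiability is the same problem as over the class of all frames. We also show that equality can be removed from both frame conditions.
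\end{abstract}

\section{Introduction}

Modal logic is a language for describing labelled directed graphs. The underlying graph is called a \emph{frame}, its vertices are \emph{worlds}, and the operators $\Diamond$ and $\Box$ quantify over the successors of a world. Many familiar modal logics arise by admitting only frames with a first-order property, such as reflexivity or transitivity. These logics are called \emph{elementary}.

Universal first-order conditions already suffice for undecidability. Hemaspaandra \cite{Hem96} proved this for global satisfiability, where a formula has to hold at every world. Hemaspaandra and Schnoor \cite{HS11} proved it for local satisfiability and without equality, and the number of first-order variables was reduced to three in \cite{KMO11}. On the positive side, satisfiability is decidable for universal Horn conditions \cite{MOK15} and for universal conditions that imply transitivity \cite{MO13}. In both of these families the problem stays decidable when models are required to be finite. One may therefore wonder whether this requirement ever affects decidability.

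\subsection{Our contribution and related work}

Michaliszyn, Otop and Witkowski \cite{MOW12,MOW18} showed that it does, in both directions. (A non-elementary logic that is decidable but finitely undecidable had been found by Gorbunov \cite{Gor06}.) We give new proofs of their two theorems.

\begin{theorem}\label{thm1}
For some universal first-order formula $\Gamma_1$, modal logic over the frames satisfying $\Gamma_1$ has an undecidable global satisfiability problem and a decidable finite global satisfiability problem.
\end{theorem}

\begin{theorem}\label{thm2}
For some universal first-order formula $\Gamma_2$, modal logic over the frames satisfying $\Gamma_2$ has a decidable global satisfiability problem and an undecidable finite global satisfiability problem.
\end{theorem}

The proofs in \cite{MOW12} attach twelve auxiliary worlds to each point of a grid and recognise the roles of worlds by the out-degree thresholds $2$, $4$ and $7$. Each of the two decidability claims then needs its own normal form for models and its own alternating algorithm.\footnote{Our comparison is with the text of \cite{MOW12}. Of the journal version \cite{MOW18} we have seen only the abstract.} Two observations let us do without all of this.

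For Theorem~\ref{thm1}, it is noted in \cite{MOW12} that a second accessibility relation, ordering the grid, would make the finite problem trivial: the last world of a finite model would be a model by itself. We achieve this with one relation, by \emph{ordering only the black points of a chessboard}. Every grid edge joins a black point and a white point. So the order shares no edge with the grid, and yet it controls every path.

For Theorem~\ref{thm2} we follow the plan of \cite{MOW12}: the grid axiom is switched on by a pattern that finite models cannot avoid. There the pattern is a reflexive world of large out-degree, and a transitivity axiom is needed to produce it. Our pattern is \emph{a world with two predecessors}. It is produced by counting edges, and no tree contains it.

The grid axiom itself adapts a condition of Hemaspaandra \cite{Hem96}, that at most three worlds are reachable in two steps. Telling the two directions apart by a cyclic counter comes from \cite{HS11}, and loops have been used as marks before, for instance in \cite{Mic26}. We prove everything we need about these devices.

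Section~\ref{sec:grid} encodes tilings, and Sections~\ref{sec:one} and~\ref{sec:two} prove the two theorems. In the last section we eliminate equality, which is not needed for the theorems as stated.

\section{Preliminaries}

A \emph{frame} is a pair $\langle W,R\rangle$ with $W\neq\emptyset$ and $R\subseteq W\times W$. A world $w$ is \emph{reflexive} if $wRw$. A \emph{structure} is a frame together with a valuation of propositional variables at each world. The formula $\Diamond\varphi$ holds at $w$ if $\varphi$ holds at some successor of $w$, and $\Box\varphi$ stands for $\neg\Diamond\neg\varphi$. Throughout, a \emph{model} of $\varphi$ is a structure in which $\varphi$ holds at \emph{every} world.

First-order formulas use only $R$ and $=$, and their free variables are read as universally quantified. The class of frames satisfying $\Phi$ is $\K_\Phi$, and a structure is \emph{$\K_\Phi$-based} if its frame lies in $\K_\Phi$. The global satisfiability problem $\K_\Phi$-SAT asks whether a given modal formula has a $\K_\Phi$-based model. Its finite version $\K_\Phi$-FINSAT asks for a finite one.

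We use two textbook constructions \cite[Chapter~2]{BdRV01}. Suppose that $\varphi$ has a model.
\begin{itemize}
\item \emph{Unravelling} gives a model of $\varphi$ in which each world has at most one predecessor. Its worlds are the finite paths of the original model. An edge extends a path by one step, and a path has the valuation of its last world.
\item \emph{Filtration} gives a model of $\varphi$ with at most $2^{|\varphi|}$ worlds, where $|\varphi|$ is the length of $\varphi$. Worlds satisfying the same subformulas of $\varphi$ are identified, and an edge joins two classes if it joins some of their members.
\end{itemize}

\subsection{Domino systems}

A \emph{domino system} $\D=(D,D_H,D_V)$ consists of a finite set $D$ of \emph{pieces} and two relations $D_H,D_V\subseteq D\times D$. A \emph{tiling} is a map $t\colon\N\times\N\to D$ with $(t(i,j),t(i+1,j))\in D_H$ and $(t(i,j),t(i,j+1))\in D_V$ for all $i,j$. It is \emph{periodic}, with period $m\geq1$, if $t(i+m,j)=t(i,j)=t(i,j+m)$ for all $i,j$. We write $\Z_m$ for the integers modulo $m$.

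\begin{theorem}[\cite{Ber66,GK72}; see also \cite{BGG97}]\label{domino}
It is undecidable whether a given domino system has a tiling. It is also undecidable whether it has a periodic tiling.
\end{theorem}

\section{A logic in which both problems are undecidable}\label{sec:grid}

Let $xSy$ abbreviate $xRy\wedge\neg(xRx\wedge yRy)$. Thus $S$ ignores the edges between reflexive worlds, which leaves them free for use in Section~\ref{sec:one}. Our grid axiom says that the two-step $S$-paths from a world have at most three endpoints:
\[
\Gamma\;=\;\bigwedge_{1\le i\le4}(xSy_i\wedge y_iSz_i)\;\Rightarrow\bigvee_{1\le i<j\le4}z_i=z_j .
\]

Given a domino system $\D$, take propositional variables $q_c$ for $c\in\Z_6$ and $p_d$ for $d\in D$. Let $\varphi_\D$ be the conjunction of the following formulas:
\begin{enumerate}[(i)]
\item exactly one $q_c$ and exactly one $p_d$ is true;
\item $\displaystyle q_c\wedge p_d\;\Rightarrow\;
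\Diamond\Bigl(q_{c+1}\wedge\bigvee_{e:(d,e)\in D_H}p_e\Bigr)\wedge
\Diamond\Bigl(q_{c-1}\wedge\bigvee_{e:(d,e)\in D_V}p_e\Bigr)$, for all $c\in\Z_6$ and $d\in D$;
\item $q_1\vee q_3\vee q_5\;\Rightarrow\;\Box\neg(q_1\vee q_3\vee q_5)$.
\end{enumerate}
A world satisfying $q_c\wedge p_d$ has \emph{colour} $c$ and \emph{piece} $d$. It is \emph{even} or \emph{odd} according to the parity of~$c$.

\begin{lemma}\label{grid}
The system $\D$ has a tiling if and only if $\varphi_\D$ has a $\K_\Gamma$-based model. It has a periodic tiling if and only if $\varphi_\D$ has a finite $\K_\Gamma$-based model.
\end{lemma}

\begin{proof}
($\Rightarrow$) For a tiling $t$, let $\mathfrak G_t$ be the structure on $\N\times\N$ in which $(i,j)$ has colour $i-j \bmod 6$, piece $t(i,j)$, and the two successors $(i+1,j)$ and $(i,j+1)$. It satisfies (i)--(iii). It also satisfies $\Gamma$, since two steps from $(i,j)$ lead only to $(i+2,j)$, $(i+1,j+1)$ and $(i,j+2)$. If $t$ has period $m$, the same definition on $\Z_{6m}\times\Z_{6m}$ gives a finite model.

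($\Leftarrow$) For every world $w$ of the model, choose successors $h(w)$ and $v(w)$ witnessing the first and the second diamond in (ii). Odd worlds are irreflexive by (iii), and each chosen edge has an odd end, so $wSh(w)$ and $wSv(w)$. If $w$ has colour $c$, then
\[
h(h(w)),\quad h(v(w)),\quad v(h(w)),\quad v(v(w))
\qquad\text{have colours}\qquad c+2,\quad c,\quad c,\quad c-2 .
\]
By $\Gamma$, two of these four worlds are equal. As $c+2$, $c$ and $c-2$ are distinct in $\Z_6$, they are the middle two. Hence $h$ and $v$ commute. Fix any world $w$ and let $t(i,j)$ be the piece of $h^iv^j(w)$. Increasing $i$ applies $h$ to this world and increasing $j$ applies $v$, so $t$ is a tiling by (ii).

Suppose that the model has $n$ worlds, and put $m=n!$. After $m$ iterations of $h$, every world has reached a cycle of $h$, whose length divides $m$. So $h^{2m}=h^m$, and likewise $v^{2m}=v^m$. Choose $w$ in the image of $h^mv^m$. Then $h^m(w)=w=v^m(w)$, and $t$ has period $m$.
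\end{proof}

\section{An undecidable, finitely decidable logic}\label{sec:one}

We turn to Theorem~\ref{thm1}. In the intended model the even points of the grid are reflexive and partially ordered by $R$; the axiom $\Gamma$ does not see this order. In a finite model the order has a maximal element, at or next to which we shall find a model with one world.

\subsection{The formula}

Let $\Gamma_1=\Gamma\wedge\G1{cover}\wedge\G1{trans}\wedge\G1{anti}$, where
\begin{align*}
\G1{cover}&\;=\;xRy\Rightarrow xRx\vee yRy,\\
\G1{trans}&\;=\;xRx\wedge zRz\wedge xRy\wedge yRz\Rightarrow xRz,\\
\G1{anti}&\;=\;xRy\wedge yRx\Rightarrow x=y.
\end{align*}
Note that the middle world $y$ in $\G1{trans}$ need not be reflexive. Theorem~\ref{thm1} follows from the next two lemmas.

\subsection{The decidability}

\begin{lemma}\label{dec1}
Every finite frame in $\K_{\Gamma_1}$ has a world with no successor other than itself. Consequently, $\K_{\Gamma_1}$-FINSAT is decidable.
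\end{lemma}

\begin{proof}
Suppose that every world has a successor other than itself. By $\G1{cover}$ there are reflexive worlds, and by $\G1{trans}$ and $\G1{anti}$ they are partially ordered by $R$. Let $x$ be maximal among them, and take a path $xRyRz$ with $y\neq x$. By maximality $y$ is irreflexive, so $z$ is reflexive by $\G1{cover}$. Now $\G1{trans}$ gives $xRz$, and maximality gives $z=x$. Thus $xRyRx$, contradicting $\G1{anti}$.

A world with no successor other than itself satisfies the same modal formulas after all other worlds are deleted. Moreover, both one-world frames satisfy $\Gamma_1$. Hence a formula has a finite $\K_{\Gamma_1}$-based model if and only if it has a one-world model, and this is decidable.
\end{proof}

\subsection{The undecidability}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,scale=1.1,
  world/.style={circle,draw,inner sep=0pt,minimum size=15pt}]
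\foreach \x in {0,...,5}{\foreach \y in {0,1,2}{
  \pgfmathtruncatemacro{\col}{mod(\x-\y+6,6)}
  \pgfmathtruncatemacro{\tone}{30*mod(\x+\y+1,2)}
  \node[world,fill=black!\tone] (n\x\y) at (\x,\y) {\small\col};}}
\foreach \x/\xx in {0/1,1/2,2/3,3/4,4/5}{\foreach \y in {0,1,2}{
  \draw[->] (n\x\y)--(n\xx\y);}}
\foreach \x in {0,...,5}{\foreach \y/\yy in {0/1,1/2}{
  \draw[->] (n\x\y)--(n\x\yy);}}
\end{tikzpicture}
\caption{A corner of $\mathfrak G_t$ with its colours. In Lemma~\ref{und1} each shaded world also gets an edge to every shaded world weakly above it and weakly to its right, itself included.}\label{fig}
\end{figure}

\begin{lemma}\label{und1}
The system $\D$ has a tiling if and only if $\varphi_\D$ has a $\K_{\Gamma_1}$-based model. Consequently, $\K_{\Gamma_1}$-SAT is undecidable.
\end{lemma}

\begin{proof}
Since $\Gamma_1$ implies $\Gamma$, a model yields a tiling by Lemma~\ref{grid}.

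Conversely, let $t$ be a tiling. Add to $\mathfrak G_t$ an edge from $x$ to $y$ whenever both worlds are even and $x\le y$ coordinatewise (Figure~\ref{fig}). New edges cannot spoil (i) or (ii), and none of them leaves an odd world, so we still have a model of $\varphi_\D$. The reflexive worlds are now exactly the even ones. Hence $S$ consists exactly of the old edges, and $\Gamma$ holds. Every edge has an even end, which gives $\G1{cover}$. Finally, $xRy$ always implies $x\le y$, and for even worlds the converse holds too. This gives $\G1{trans}$ and $\G1{anti}$.

Undecidability follows from Theorem~\ref{domino}.
\end{proof}

\section{A decidable, finitely undecidable logic}\label{sec:two}

For Theorem~\ref{thm2} we enlarge $\K_\Gamma$ by all frames in which no world has two predecessors. These frames include all unravellings, but none of them carries a finite model of $\varphi_\D$.

\subsection{The formula}

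Let $\Gamma_2=\Gamma\vee\G2{pred}$, where
\[
\G2{pred}\;=\;uRw\wedge u'Rw\Rightarrow u=u' .
\]
The two disjuncts have no variable in common. So a frame satisfies the universal formula $\Gamma_2$ if and only if it satisfies $\Gamma$ or satisfies $\G2{pred}$. Theorem~\ref{thm2} follows from the next two lemmas.

\subsection{The undecidability}

\begin{lemma}\label{und2}
The system $\D$ has a periodic tiling if and only if $\varphi_\D$ has a finite $\K_{\Gamma_2}$-based model. Consequently, $\K_{\Gamma_2}$-FINSAT is undecidable.
\end{lemma}

\begin{proof}
In a model of $\varphi_\D$ every world has two successors of different colours. A finite model therefore has more edges than worlds, so some world has two predecessors and $\G2{pred}$ fails. Hence a finite model of $\varphi_\D$ satisfies $\Gamma_2$ if and only if it satisfies $\Gamma$. Now apply Lemma~\ref{grid} and Theorem~\ref{domino}.
\end{proof}

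\subsection{The decidability}

\begin{lemma}\label{dec2}
$\K_{\Gamma_2}$-SAT is decidable.
\end{lemma}

\begin{proof}
Every unravelling satisfies $\G2{pred}$, so $\varphi$ has a $\K_{\Gamma_2}$-based model if and only if it has any model at all. By filtration, the latter is decided by inspecting all structures with at most $2^{|\varphi|}$ worlds.
\end{proof}

\section{Conclusion and further remarks}

Both theorems are now proved, with one modal formula $\varphi_\D$. Shrinking the class $\K_\Gamma$ made the finite problem easy and kept the general one undecidable. Enlarging it had the opposite effect.

Question~3 of \cite{MOW12} asks whether equality can be avoided. Our formulas use equality only positively, so we can apply the quotient method of Michaliszyn \cite[Section~3.6]{Mic26}, a precursor of which appears in \cite{HS11}.

\begin{proposition}
Theorems~\ref{thm1} and~\ref{thm2} hold with universal formulas that do not contain equality.
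\end{proposition}

\begin{proof}
Call $x$ and $y$ \emph{twins} if $\forall s\,((xRs\Leftrightarrow yRs)\wedge(sRx\Leftrightarrow sRy))$. Let $\Gamma_k'$, for $k=1,2$, result from $\Gamma_k$ by writing this condition in place of each equality. All replaced occurrences are positive, so $\Gamma_k'$ has a universal prenex form and follows from $\Gamma_k$. The map identifying twins preserves edges and non-edges. Hence a frame satisfies $\Gamma_k'$ if and only if its quotient satisfies $\Gamma_k$.

\emph{Decidability.} The proof of Lemma~\ref{dec2} applies to $\Gamma_2'$ unchanged. For $\Gamma_1'$, apply Lemma~\ref{dec1} to the quotient of the frame of a finite model of $\varphi$. We get a class of twins that is closed under successors, and on it $R$ is empty or total. Keep one world of this class for each valuation of the variables of $\varphi$ that occurs in it. This substructure is a $\K_{\Gamma_1'}$-based model of $\varphi$ with at most $2^{|\varphi|}$ worlds, so $\K_{\Gamma_1'}$-FINSAT is decidable.

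\emph{Undecidability.} Take new variables $r_d$ for $d\in D$, and let $\varphi_\D'$ extend $\varphi_\D$ by
\begin{enumerate}
\item[(iv)] $q_c\Rightarrow\Box\neg q_{c+3}\wedge\bigwedge_{d\in D}\bigl(p_d\Leftrightarrow\Diamond(q_{c+1}\wedge r_d)\bigr)$, for all $c\in\Z_6$.
\end{enumerate}
In the models built from a tiling $t$ in Lemmas~\ref{grid} and~\ref{und1}, only grid edges change parity. So they satisfy (iv) once $r_d$ is made true at $(i+1,j)$ exactly when $t(i,j)=d$.

Conversely, consider two twins in a $\K_{\Gamma_k'}$-based model of $\varphi_\D'$. They have the same parity, because a world is even if and only if it has an odd successor. Their colours are not $c$ and $c+2$, because then only the second would have a successor of colour $c+3$. So they have the same colour and, by (iv), the same piece. The quotient is therefore a $\K_{\Gamma_k}$-based model of $\varphi_\D$, finite if the original model is. Thus Lemmas~\ref{und1} and~\ref{und2} hold with $\Gamma_k'$ and $\varphi_\D'$ in place of $\Gamma_k$ and $\varphi_\D$.
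\end{proof}

All our results concern global satisfiability. The proof of Lemma~\ref{dec1} may discard any given world, so it does not carry over to the local problems, about which Questions~1 and~2 of \cite{MOW12} ask.

\end{document}
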